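# Counting with the $p$-adics: What Is Another Prime Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p$-adic linear classifier can test whether the number of active features equals a given value, but in general not whether it exceeds that value. A hidden layer of linear size repairs this. How much of that layer can be saved by going deeper, or by using more primes?

We determine the answer up to constant factors. With $L$ hidden layers and a fixed set of $s$ primes, the majority of $d$ bits takes $\Theta(L\,d^{1/(sL)})$ neurons, and so does counting modulo any fixed prime outside the set. If each neuron may choose its own prime, majority takes $\Theta(\log^2 d/\log\log d)$ neurons at every fixed depth. The networks may have arbitrary weights, skip connections, and an arbitrary readout. The lower bounds come from a structural fact: every network has a *default activation pattern*, reachable from every input by flipping a number of bits that depends neither on the weights nor on $d$.

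## 1 Introduction

Martins (2025) proposed a framework for machine learning over the $p$-adic numbers in which a linear classifier accepts $x$ when $|w^\top x+b|_p\le 1$. These classifiers solve congruence problems modulo powers of $p$ and exact counting problems, but fail at count thresholding. To test whether at least $c$ out of $d$ bits are active, Martins builds a hidden layer of $d-c+1$ exact counters (§6.3 there). He also asks which prime should be used, and suggests *adelic* classifiers that combine several (§6.4). This raises a quantitative question: **how do width, depth, and the number of primes trade against each other?**

Later work on $p$-adic networks has concentrated on universality and training. Kiss and Pál (2026) find the minimal width of universal $p$-adic ReLU networks of unrestricted depth. Guigon et al. (2026) construct universal approximators over several primes. Salazar et al. (2026) develop gradient-based training, and observe that linear classifiers at the wrong prime stay near chance on congruence tasks. For count thresholding, the only earlier lower bound we know in this model is Martins's result that one classifier is not enough.

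The closest ideas come from circuit complexity. Thérien (1994) and Chattopadhyay et al. (2006) prove linear lower bounds for circuits of modular gates, by finding input changes that the gates do not notice. Their modulus is fixed, whereas a $p$-adic neuron can use any power of $p$, and with this freedom $O(\log d)$ neurons can count. Barrington et al. (1994) use Chinese remaindering to represent OR by a polynomial of degree $O(d^{1/s})$ modulo a product of $s$ primes, and show that this is optimal among symmetric polynomials. Siu et al. (1991) and Impagliazzo et al. (1997) study depth–size tradeoffs for real threshold gates.

Our upper bounds (§4) combine the familiar digit extraction and Chinese remaindering constructions. The contribution of this paper is to prove that no choice of weights, symmetric or not, improves on them by more than a constant factor. We do so by establishing default patterns for a fixed set of primes (§3) and for unrestricted primes (§5).

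**Notation.** We write $[d]=\{1,\dots,d\}$ and identify $x\in\{0,1\}^d$ with a subset of $[d]$, of size $|x|$. Distances between inputs are Hamming distances. The symbols $\mathbb Q_p$, $\mathbb Z_p$, $\mathbb F_p$ and $|\cdot|_p$ have their usual meaning. Logarithms are natural unless a base is shown.

## 2 Background

### 2.1 Neurons and networks

Let $S$ be a set of $s\ge1$ primes, and let $P=\max S$. An **$S$-neuron** has an affine form $\ell_p$ over $\mathbb Q_p$ for each $p\in S$. On a Boolean input $u$ it *fires* (outputs 1) if

$$\prod_{p\in S}|\ell_p(u)|_p\le 1,$$

and outputs 0 otherwise. This is Martins's adelic decision rule restricted to $S$. We omit the real place, where one neuron already solves count thresholding. For $S=\{p\}$ we get a $p$-adic linear classifier, or **$p$-neuron**. A $p$-neuron is also an $S$-neuron whenever $p\in S$: take the other forms equal to 1.

**Example 1.** Let $\ell$ have integer coefficients. The $p$-neuron with form $\ell/p^k$ tests whether $p^k$ divides $\ell(u)$. For large $k$ it tests whether $\ell(u)=0$.

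**Definition 1.** A *network* of depth $L$ has $L$ nonempty layers of neurons. Each neuron receives $x\in\{0,1\}^d$ and the outputs of all earlier layers. The *size* $N$ is the number of neurons, and the *pattern* $h(x)\in\{0,1\}^N$ lists their outputs. The network *solves* a problem if the label of $x$ is a function of $h(x)$, called the *readout*. An *$S$-network* is a network of $S$-neurons.

### 2.2 Counting problems

For $1\le c\le d$, **count thresholding** asks whether $|x|\ge c$. **Majority** is the case $c=\lceil d/2\rceil$. For a prime $q$, **counting modulo $q$** asks whether $q$ divides $|x|$. A single $q$-neuron solves the last problem, so its cost when $q\notin S$ measures the price of choosing the wrong primes.

## 3 Default Patterns

Our main result is proved in Appendix D.1.

**Proposition 1 (default pattern).** *Consider an $S$-network of size $N$ and depth $L$, and let*

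$$\rho=(2PN/L)^{sL}.$$

*There is a pattern $h^\star$ such that the set $\mathcal C=\{x:h(x)=h^\star\}$ has the following properties.*

1. *Every input is within distance $2\rho$ of $\mathcal C$. If $s=L=1$, every input is within distance $N$.*
2. *If $q\notin S$ is prime and $d\ge q\rho$, then $|x|$ takes every value modulo $q$ on $\mathcal C$.*

Whatever the readout, there is thus one class into which **every input can be moved by flipping at most $2\rho$ bits**, however large $d$ is. Shamir et al. (2019) explain adversarial examples of small Hamming distance in real networks, but they let the altered coordinates take arbitrary real values. Here the altered input is still Boolean. No such bound holds for real threshold neurons on Boolean inputs, as the majority neuron shows.

The proof treats one layer and one prime at a time. Given $m$ forms $\ell_i$, we move to an input that maximizes $\prod_i|\ell_i|_p$ over a suitable finite set. We then allow only changes that preserve the valuation and leading digit of every $\ell_i$. These are congruence conditions, whose moduli could a priori be enormous. The key step (Lemma 3) shows that at a maximizer they are equivalent to congruences whose moduli *sum* to at most $pm$. Each of the $sL$ steps therefore costs a factor linear in the width.

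**Remark 1.** The proof only needs the forms of a layer to be affine in $x$ once the earlier pattern is fixed. It therefore also covers the on/off patterns of the $p$-adic ReLU networks of Kiss and Pál (2026).

## 4 Counting with a Fixed Set of Primes

### 4.1 One prime

Let $r=\min\{c,d-c+1\}$. The next result is proved in Appendix D.2.

**Proposition 2.** *Let $N$ be the smallest size of a $\{p\}$-network of depth $L$ that tests $|x|\ge c$. If $L=1$, then $N=r$. For every $L$,*

$$\frac{L}{2p}\,(r/2)^{1/L}\;\le\;N\;\le\;pL\,r^{1/L}.$$

*The upper bounds hold with a single $p$-neuron as the readout.*

In particular, with one hidden layer, either Martins's construction or its mirror image is exactly optimal.

### 4.2 Several primes

**Proposition 3 (depth and primes multiply).** *The smallest size $N$ of an $S$-network of depth $L$ that solves majority satisfies*

$$\frac{L}{2P}\,(d/4)^{1/(sL)}\;\le\;N\;\le\;sPL\,(d+1)^{1/(sL)}.$$

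*The same holds for counting modulo a prime $q\notin S$, with $d/q$ in place of $d/4$. The upper bound uses only $p$-neurons with $p\in S$.*

The proof is also in Appendix D.2. For fixed $S$ the two bounds match uniformly in $L$, and the best choice of depth gives size $\Theta(\log d)$. In the exponent, **a second prime is worth exactly as much as doubling the depth**. Mixing primes inside a neuron through the product rule saves at most a constant factor.

**Remark 2 (the readout).** For fixed $S$ and $L$, the readout of our majority network can be implemented by one more layer of $O(\log d)$ $p$-neurons, followed by a single $p$-neuron. See Appendix D.3.

## 5 Counting with All Primes

The constants in Proposition 3 depend on $S$, so it leaves open what happens when the primes may grow with $d$. The next result, proved in Appendix D.4, settles this at every fixed depth.

**Proposition 4.** *There is an absolute constant $C$ such that the following holds for networks in which each neuron is a $p$-neuron for a prime $p$ of its own choosing.*

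1. *Every such network of size $N\ge2$ and depth $L$ has a pattern that is attained within distance $\exp(CL\sqrt{N\log N})$ of every input.*
2. *For fixed $L$, the smallest such network that solves majority has size $\Theta(\log^2d/\log\log d)$.*

Primes that carry many neurons are handled as in §3. For the remaining primes, a sieve switches off all the relevant neurons at once.

**Example 2.** Consider majority with $d=500{,}000$. One layer at one prime needs exactly $250{,}000$ neurons. With $S=\{2,3\}$, two layers can read two digits of $|x|$ in each of the bases 32 and 27, which determines $|x|$ with 114 neurons. One layer using all primes up to 17 determines it with 51.

## 6 Open Problems

### 6.1 Linear readouts

Suppose $s,L\ge2$ and the readout must be a single neuron. Proposition 3 and Remark 2 place the exponent for majority between $1/(sL)$ and $1/(s(L-1))$. We do not know its value.

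### 6.2 Approximate counting

A default pattern may be very rare under the uniform distribution, so our lower bounds concern worst-case correctness. Since $|x|$ concentrates in a window of width $O(\sqrt d)$, our construction reaches 99% accuracy on majority with $O(Ld^{1/(2sL)})$ neurons for fixed $S$. Is this optimal?

## 7 Conclusions

For majority and for counting modulo a new prime, the exponent of the optimal network size depends only on the product of the depth and the number of primes. Unrestricted primes bring the cost of majority down to order $\log^2d/\log\log d$ at fixed depth, and no further. Both limits come from default patterns, which also bound the adversarial robustness of any network in this model.

## Appendix A. Three Lemmas on Polynomials

The degree of $f:\{0,1\}^n\to\mathbb F_p$ is the degree of its multilinear expansion. The coefficients of a multilinear expansion are signed sums of values. Hence, if a polynomial over $\mathbb Q_p$ of degree at most $\nu$ maps $\{0,1\}^n$ into $\mathbb Z_p$, its reduction modulo $p$ has degree at most $\nu$.

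A **character** is a vector $\chi\in(\mathbb Q/\mathbb Z)^n$. We write $\chi(y)=\sum_j\chi_jy_j$ and $\operatorname{supp}\chi=\{j:\chi_j\neq0\}$. Its *order* is its order in the group $(\mathbb Q/\mathbb Z)^n$.

Part 1 of the first lemma is standard. Parts 2 and 3 are weighted variants of degree bounds of Green (2000) and Beck and Li (2013).

**Lemma 1.** *Let $f:\{0,1\}^n\to\mathbb F_p$ be nonzero of degree at most $\nu$, and let $\Omega=\{y:f(y)\ne0\}$. Let $\chi$ be a character with support $[n]$ and order prime to $p$.*

1. *$\Omega$ meets every Hamming ball of radius $\nu$.*
2. *If $n\ge2(\nu+1)$, then $\chi$ is not constant on $\Omega$.*
3. *If $\chi$ has prime order $q$ and $n\ge q(\nu+1)$, then $\chi$ takes $q$ values on $\Omega$.*

*Proof.* For 1, flip variables so that the ball is centered at 0. If $J$ is the variable set of an inclusion-minimal monomial of $f$, then $|J|\le\nu$ and $f(J)\ne0$.

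For 2 and 3, embed the cyclic group generated by the $\chi_j$ in $\overline{\mathbb F}_p^\times$, so that $\chi$ becomes $\eta(y)=\prod_j\eta_j^{y_j}$. If $\eta$ is constantly $\zeta$ on $\Omega$, then $f\cdot(1-\eta/\zeta)=0$. If, in case 3, $\eta$ omits a $q$th root of unity $\zeta$ on $\Omega$, then $f\cdot\sum_{a=0}^{q-1}(\eta/\zeta)^a=0$. Either way we obtain an identity

$$f+\sum_{a=1}^{k-1}c_a\,f\eta^a=0,$$

where $n\ge k(\nu+1)$ and $\eta_j^a\ne1$ for all $j$ and $1\le a<k$.

Let $J_0$ be the variable set of a monomial of $f$ of top degree. Choose sets $J_1,\dots,J_{k-1}$ of size $\nu+1$ so that all the $J_a$ are disjoint. For each $a\ge0$ and $j\in J_a$, apply the operator $g\mapsto g|_{y_j=1}-\eta_j^a\,g|_{y_j=0}$ to the identity. These operators commute.

For $a\ge1$, the operators of $J_a$ turn $f\eta^a$ into a multiple of a difference of $f$ of order $\nu+1$, which is zero. The operators of $J_0$ turn $f$ into a nonzero constant, and each remaining operator multiplies that constant by $1-\eta_j^a\ne0$. This is a contradiction. ∎

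**Lemma 2.** *Let $B_1,\dots,B_\nu\subseteq\mathbb Q_p^m$ be finite sets containing 0, whose $\mathbb Z_p$-spans satisfy $\Gamma_1\supseteq\dots\supseteq\Gamma_\nu$. If a polynomial $g$ of degree at most $\nu$ maps $B_1+\dots+B_\nu$ into $\mathbb Z_p$, then it maps $\Gamma_\nu$ into $\mathbb Z_p$.*

*Proof.* For $b\in B_\nu$, the polynomial $g(u+b)-g(u)$ has degree at most $\nu-1$ and is integral on $B_1+\dots+B_{\nu-1}$. It is therefore integral on $\Gamma_\nu$: it is constant if $\nu=1$, and otherwise we use induction and $\Gamma_\nu\subseteq\Gamma_{\nu-1}$. Starting from $g(0)\in\mathbb Z_p$, we conclude that $g$ is integral on all finite sums of elements of $B_\nu$. These sums are dense in $\Gamma_\nu$. ∎

**Lemma 3.** *Let $\Lambda$ be a subgroup of $\mathbb Z^d$, and let $a_1,\dots,a_m:\Lambda\to\mathbb Q_p$ be additive maps, with $m\ge1$. Suppose that $\prod_i(1+a_i(z))\in\mathbb Z_p$ for all $z\in\Lambda$. Let*

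$$\Lambda'=\{z\in\Lambda:\ a_i(z)\in p\mathbb Z_p\text{ for all }i\}.$$

*Then $\Lambda/\Lambda'\cong\bigoplus_t\mathbb Z/p^{k_t}\mathbb Z$, with all $k_t\ge1$ and*

$$\sum_tp^{k_t}\le pm.$$

*Consequently, for any $z_1,\dots,z_n\in\Lambda$, the indicator of $\sum_jy_jz_j\in\Lambda'$ has degree at most $pm-1$ as a function $\{0,1\}^n\to\mathbb F_p$.*

*Proof.* The quotient is finitely generated and embeds in $(\mathbb Q_p/p\mathbb Z_p)^m$, so it is a finite $p$-group. Let $g_t\in\Lambda$ lift generators of its cyclic factors, and define

$$\Phi(u)=\prod_{c=1}^{p-1}\prod_{i=1}^m\Big(1+a_i\big(c\textstyle\sum_tu_tg_t\big)\Big).$$

This polynomial has degree at most $(p-1)m$. By hypothesis it is integral at integer points.

Evaluate it at $u_t=p^{k_t-1}v_t$ with $0\le v_t<p$, and write $z=\sum_tu_tg_t$. Since $pz\in\Lambda'$, every $a_i(z)$ lies in $\mathbb Z_p$. Hence

$$\Phi(u)\equiv\prod_i\big(1-a_i(z)^{p-1}\big)\pmod p.$$

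The right side is 1 modulo $p$ if $z\in\Lambda'$, that is, if $v=0$. Otherwise it is 0.

Let $E_t$ be the shift $u_t\mapsto u_t+1$. Modulo $p$,

$$(E_t-1)^{(p-1)p^{k_t-1}}\equiv\sum_{v=0}^{p-1}E_t^{\,vp^{k_t-1}}.$$

Apply all these operators to $\Phi$ and evaluate at 0. Modulo $p$ the result is the sum of the values just computed, which is 1. So a difference of order $(p-1)\sum_tp^{k_t-1}$ does not annihilate $\Phi$. This order is then at most $(p-1)m$, which proves the inequality.

The last claim follows as in the polynomial proof of Olson's (1969) theorem. The condition $\sum_jy_jz_j\in\Lambda'$ says that $p^{k_t}$ divides $u_t(y)$ for every $t$, where the $u_t$ are linear forms with nonnegative integer coefficients. By Lucas's theorem its indicator is

$$\prod_t\binom{u_t(y)+p^{k_t}-1}{p^{k_t}-1}\bmod p,$$

which has degree at most $\sum_t(p^{k_t}-1)\le pm-1$. ∎

The inequality is sharp: take $\Lambda=\mathbb Z$ and $\prod_{i=1}^m(1+z/i)=\binom{z+m}{m}$, with $m$ a power of $p$.

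## Appendix B. Freezing a Layer

Fix a finite set $S$ of primes.

**Definition 2.** A *region* is specified by a set $F\subseteq[d]$ of *frozen* positions, a base point $x^0\subseteq F$, and a subgroup $\Lambda\le\mathbb Z^d$. A *move* is a subset of $[d]\setminus F$ whose indicator vector lies in $\Lambda$. The region is $\mathcal R=\{x^0+z:z\text{ is a move}\}$.

The region has *mesh $D$* if the following holds for every character $\chi$ whose order has no prime factor in $S$: any $D$ positions of $\operatorname{supp}\chi\setminus F$ contain a move $z$ with $\chi(z)\ne0$.

A region with $\Lambda=\mathbb Z^d$ has mesh 1, and mesh $D$ implies every larger mesh. Disjoint unions of moves are moves.

Taking $\chi=(1/q,\dots,1/q)$ for a prime $q\notin S$ shows that any $D$ unfrozen positions contain a nonempty move. We can therefore **peel** any set of unfrozen positions into disjoint moves of size at most $D$ and a remainder of size less than $D$. If the set was a move, so is the remainder.

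**Lemma 4.** *Let $\mathcal R$ have frozen set $F$ and mesh $D$. Let $p\in S$, and let $\ell_1,\dots,\ell_m$ be affine forms over $\mathbb Q_p$ without zeros on $\{0,1\}^d$, with $m\ge1$. Then there is a region $\mathcal R'\subseteq\mathcal R$ on which every $|\ell_i|_p$ is constant. It has mesh $2pmD$ and a frozen set $F'\supseteq F$ with $|F'|\le|F|+m^2D$.*

*Proof.* Let $W=(w_1,\dots,w_m):\mathbb Z^d\to\mathbb Q_p^m$ collect the linear parts of the forms.

*Choosing the frozen set.* For $t=1,\dots,m$ in turn, consider the moves of $\mathcal R$ of size at most $D$ that avoid all positions frozen so far. Let $\Gamma_t$ be the $\mathbb Z_p$-span of their images under $W$. This module is free of rank at most $m$, so by Nakayama's lemma at most $m$ of these images span it. Let $Z_t$ consist of the corresponding moves and the empty move, and freeze all their positions.

This defines $F'$, with the required size. We have $\Gamma_1\supseteq\dots\supseteq\Gamma_m$, and moves from different $Z_t$ are disjoint.

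*Choosing the base point.* Among the points $x^0+z_1+\dots+z_m$ with $z_t\in Z_t$, let $x^1=x^0+\sum_tz_t^\star$ maximize $\prod_i|\ell_i|_p$. Put

$$g(u)=\prod_{i=1}^m\Big(1+\frac{u_i}{\ell_i(x^1)}\Big),\qquad B_t=\{W(z-z_t^\star):z\in Z_t\}.$$

The set $B_t$ contains 0. It also contains $-W(z^\star_t)$, so it spans $\Gamma_t$. Maximality says that $g$ is integral on $B_1+\dots+B_m$. By Lemma 2, it is integral on $\Gamma_m$.

*Choosing the subgroup.* Let $\Lambda_1$ be generated by the moves of $\mathcal R$ that avoid $F'$. Peeling shows that $W(\Lambda_1)\subseteq\Gamma_m$. Lemma 3 thus applies to $\Lambda_1$ and $a_i=w_i/\ell_i(x^1)$, and gives a subgroup $\Lambda'$. Let $\mathcal R'$ be specified by $(F',x^1,\Lambda')$. Then $\mathcal R'\subseteq\mathcal R$, and for $z\in\Lambda'$,

$$|\ell_i(x^1+z)|_p=|\ell_i(x^1)|_p\,|1+a_i(z)|_p=|\ell_i(x^1)|_p.$$

*Checking the mesh.* Take $\chi$ as in Definition 2 and $2pmD$ positions of $\operatorname{supp}\chi\setminus F'$. They contain $n=2pm$ disjoint moves $z_1,\dots,z_n$ of $\mathcal R$ with $\chi(z_j)\neq0$. The indicator of $\sum_jy_jz_j\in\Lambda'$ has degree at most $pm-1$ and equals 1 at $y=0$. By Lemma 1(2), the character $y\mapsto\chi(\sum_jy_jz_j)$ is nonzero at some point where the indicator is 1. That point gives the required move of $\mathcal R'$. ∎

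## Appendix C. A Sieve on the Cube

Let $N\ge2$ and $\kappa=\sqrt{N/\log N}$, so that $N^\kappa=\exp\sqrt{N\log N}$. Suppose that nonnegative numbers $n_p$, indexed by the primes, sum to at most $N$. Splitting at $p=\sqrt{N\log N}$ and using Chebyshev's bound on the number of primes gives

$$\sum_p\min\{1,n_p/p\}=O(\kappa).\tag{1}$$

The next lemma combines Brun's pure sieve (Halberstam and Richert, 1974) with a Fourier estimate in the style of Halász (1977).

**Lemma 5.** *There is an integer $T_0=N^{O(\kappa)}$ with the following property. Consider at most $N$ characters $\chi_i\in(\mathbb Q/\mathbb Z)^n$, each of prime power order and with support of size at least $T_0$. Suppose that for each prime $p$, the number $n_p$ of those whose order is a power of $p$ is less than $p/2$. Then for any $c_i\in\mathbb Q/\mathbb Z$, some $y\in\{0,1\}^n$ satisfies $\chi_i(y)\ne c_i$ for all $i$.*

*Proof.* By (1), $\lambda:=\sum_pn_p/p=O(\kappa)$. Set

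$$M=\lceil100Ne^{2\lambda}\rceil,\qquad k=\lceil e^2\lambda+\log M\rceil,\qquad Q=M(8N)^k,\qquad T=Q^4.$$

Then $T=N^{O(\kappa)}$ and $\lambda^k/k!\le(e\lambda/k)^k\le1/M$. Call $\chi_i$ *small* if its order is at most $8N$, *large* if its order exceeds $M$, and *medium* otherwise. Let $H$ be the group generated by the small and medium characters, so $|H|\le M^N$.

*Cleaning.* To delete a coordinate means to set it to 0 in $y$ and drop it from all characters. We repeat the following operations while either is possible, updating the three classes and $H$ each time.

- If a nonzero element of $H$ has support of size less than $T$, delete that support.
- If a large character has fewer than $T$ coordinates of order exceeding $M$, delete those coordinates.

Each operation lowers the nonnegative quantity $\log_2|H|+(1+\log_2M)\cdot\#\{\text{large characters}\}$ by at least 1. So at most $NT(1+\log_2M)$ coordinates are deleted. We choose $T_0=N^{O(\kappa)}$ larger than this, so every $\chi_i$ stays nonzero. From now on $y$ is uniform on the remaining Boolean coordinates.

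*Large characters.* Let $\chi$ be large, and let $j$ range over $T$ of its coordinates whose orders $Q_j$ exceed $M$. Let $a$ be uniform modulo the order of $\chi$. Fourier inversion and the AM–GM inequality give

$$\Pr[\chi(y)=c]\le\mathbb E_a\prod_j|\cos\pi a\chi_j|\le\max_j\frac1{Q_j}\sum_{b=0}^{Q_j-1}\Big|\cos\frac{\pi b}{Q_j}\Big|^T.$$

Comparing the sum with an integral, and using $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, we get

$$\Pr[\chi(y)=c]\le\frac1M+\int_{-1/2}^{1/2}\cos^T(\pi u)\,du\le\frac1M+T^{-1/2}\le\frac2M.\tag{2}$$

*Comparison with independent primes.* Let $Y$ have independent coordinates, uniform modulo $|H|$. Under $Y$, each character of $H$ is uniform on its range, and the families of characters belonging to different primes are independent.

If $\chi\in H$ is nonzero of order at most $Q$, cleaning ensures that

$$|\mathbb E\,e^{2\pi\mathrm i\chi(y)}|\le\cos^T(\pi/Q)\le e^{-Q^2}.$$

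Consider an event determined by the values of a subgroup of $H$ of exponent at most $Q$. By Fourier inversion, its probabilities under $y$ and $Y$ differ by at most $\delta:=M^Ne^{-Q^2}$. Since $Q\ge M\ge100N$, we have $Q\delta\le1/M$.

*The sieve.* Let $A_p$ be the event that $\chi_i=c_i$ for some small character belonging to $p$, and let $\pi_p=\Pr_Y[A_p]$. Then $\pi_p\le n_p/p<1/2$, so

$$V:=\prod_p(1-\pi_p)\ge e^{-2\lambda}\ge100N/M.$$

Let $B$ be either the sure event or the event $\chi_i=c_i$ for one medium character. Let $\mathcal P$ be any set of primes with $n_p>0$, and put $A_J=\bigcap_{p\in J}A_p$ for $J\subseteq\mathcal P$. Under either distribution, the Bonferroni inequalities give

$$\Big|\Pr\Big[B\setminus\bigcup_{p\in\mathcal P}A_p\Big]-\sum_{|J|<k}(-1)^{|J|}\Pr[B\cap A_J]\Big|\le\sum_{|J|=k}\Pr[B\cap A_J].$$

There are at most $(N+1)^k\le Q$ sets $J$ here, and each event $B\cap A_J$ is determined by a subgroup of exponent at most $Q$. Under $Y$ the right side is at most $\lambda^k/k!$. Hence the probabilities of $B\setminus\bigcup_{\mathcal P}A_p$ under $y$ and $Y$ differ by at most $Q\delta+2\lambda^k/k!\le3/M$.

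Taking $B$ sure, $y$ avoids every $A_p$ with probability at least $V-3/M$. For a medium $\chi_i$, omit its own prime from $\mathcal P$. Under $Y$, the event $\chi_i=c_i$ is independent of the remaining $A_p$, so

$$\Pr_y[\chi_i=c_i\text{ and no }A_p\text{ occurs}]\le\frac{2V}{8N}+\frac3M.$$

By (2), this bound also holds for large characters. All the equations therefore fail simultaneously with probability at least $\frac34V-3(N+1)/M>0$. ∎

## Appendix D. Proofs

In the lower bounds we may assume that no form of any neuron vanishes at a Boolean point. Indeed, there are finitely many such points. Adding a sufficiently small nonzero $p$-adic constant to each bias preserves all nonzero absolute values and makes the zero ones tiny, so no output changes.

### D.1 Proof of Proposition 1

**Freezing all steps but the last.** List the $K=sL$ pairs (layer, prime) in order of layers. Let $n_i\ge1$ be the width of the layer in pair $i$. The $n_i$ have mean $\mu=N/L$.

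Start from the whole cube, a region of mesh 1, and apply Lemma 4 to each of the first $K-1$ pairs. When we reach a layer, all earlier outputs are constant on the current region. Substituting these constants makes the forms of that layer affine in $x$, as the lemma requires.

We obtain a region $\mathcal R$ with mesh and frozen set satisfying

$$D=(2P)^{K-1}n_1\cdots n_{K-1},\qquad|F|\le\sum_{i<K}(2P)^{i-1}\,n_1\cdots n_{i-1}\,n_i^2.$$

Let $m=n_K$. The AM–GM inequality gives $n_1\cdots n_K\le\mu^K$. For $i<K$, apply it also to the $K$ numbers $n_i/2$, $n_i/2$ and $n_j$ with $j<K$, $j\neq i$. This gives $n_1\cdots n_{i-1}n_i^2\le n_i\prod_{j<K}n_j\le4\mu^K$. Since $2P\ge4$, we conclude that

$$mD\le\rho/4,\qquad|F|\le\rho/3.\tag{3}$$

**The last step.** Let $p$ be the remaining prime. On $\mathcal R$, the $i$th neuron of the last layer fires exactly when $|\ell_i(x)|_p\le r_i$, for a constant $r_i>0$. Enlarging $r_i$ slightly, we may assume that it is not an integer power of $p$.

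Choose $x^\star\in\mathcal R$ and $I\subseteq[m]$ to maximize $\prod_{i\in I}(|\ell_i(x^\star)|_p/r_i)$. Put

$$g(x)=\prod_{i\in I}\frac{\ell_i(x)}{\ell_i(x^\star)},\qquad\Omega=\{x\in\mathcal R:|g(x)|_p=1\}.$$

Then $g$ is integral on $\mathcal R$. For every $x\in\Omega$, the pair $(x,I)$ is also a maximizer, which forces $I=\{i:|\ell_i(x)|_p>r_i\}$. Thus all points of $\Omega$ share one pattern, which we take as $h^\star$.

If $s=L=1$, then $\mathcal R$ is the whole cube, and Lemma 1(1) applied to $g\bmod p$ gives distance at most $m=N$.

In general, let $x^0$ be the base point of $\mathcal R$, and peel $x^\star-x^0$ into moves $z_j$ of size at most $D$. The function $y\mapsto g(x^0+\sum_jy_jz_j)\bmod p$ is nonzero and has degree at most $m$. By Lemma 1(1), some $x^1\in\Omega$ uses at most $m$ of these moves. Let $F^+=F\cup x^1$, so that $|F^+|\le|F|+mD$.

For any disjoint moves $z_1,\dots,z_n$ avoiding $F^+$, the function

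$$f(y)=g\Big(x^1+\sum_jy_jz_j\Big)\bmod p$$

has degree at most $m$ and satisfies $f(0)\neq0$. Every $y$ with $f(y)\ne0$ gives a point of $\Omega$.

To show 1, take any input $x$ and peel $x\setminus F^+$ to obtain the $z_j$. By Lemma 1(1), $f$ is nonzero at some $y$ with at most $m$ zeros. By (3), the distance from the resulting point to $x$ is at most

$$|F^+|+D+mD\le|F|+3mD\le2\rho.$$

To show 2, note that (3) gives $|F^+|+q(m+1)D\le7\rho/12+q\rho/2\le q\rho\le d$. We can therefore choose $q(m+1)$ disjoint moves outside $F^+$ whose sizes are not divisible by $q$. Apply Lemma 1(3) to $f$ and the character with coordinates $|z_j|/q$. ∎

### D.2 Proof of Propositions 2 and 3

**Lower bounds.** Suppose that the network tests $|x|\ge c$. All points of $\mathcal C$ have the same label. If it is positive, $\mathcal C$ is at distance at least $c$ from the all-zero input. If it is negative, $\mathcal C$ is at distance at least $d-c+1$ from the all-one input. Proposition 1(1) gives $2\rho\ge r$, and also $N\ge r$ when $s=L=1$. For majority, $r\ge d/2$. For counting modulo $q\notin S$, Proposition 1(2) gives $q\rho>d$. Solving for $N$ yields the stated bounds.

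**Reading digits.** Let $B>1$ be a power of $p$, and let $u$ be an integer affine function of $x$ that is nonnegative on the cube. Write $u_l=u\bmod B^l$. In layer $l$, place $B-1$ neurons that test

$$B^l\ \text{ divides }\ u-u_{l-1}-aB^{l-1},\qquad a=1,\dots,B-1.$$

Their outputs identify the $l$th base-$B$ digit of $u$. By induction, $u_l$ is a linear function of the outputs of the first $l$ layers, so these tests are $p$-neurons.

**Several primes.** For each $p\in S$, let $B_p$ be the least power of $p$ that is at least $(d+1)^{1/(sL)}$. Read $L$ digits of $|x|$ in each base $B_p$. Since $\prod_pB_p^L>d$, the Chinese remainder theorem recovers $|x|$ from the pattern. The size is $L\sum_p(B_p-1)\le sPL(d+1)^{1/(sL)}$.

**One prime.** Up to negation, the problem is to test $t<r$, where $t=|x|$ if $r=c$, and $t=d-|x|$ otherwise. For $L=1$, use the $r$ equality tests $t=0,\dots,t=r-1$.

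In general, let $B\ge p$ be the least power of $p$ with $B^L\ge r$, so that $B\le pr^{1/L}$. Put $u=t+B^L-r$, so that $t<r$ exactly when $u<B^L$. Read $L-1$ digits of $u$. In the last layer, test the $B$ equalities $u-u_{L-1}=aB^{L-1}$ for $0\le a<B$. The size is at most $LB$.

In both constructions, the outputs of the last layer sum to 1 if $t<r$ and to 0 otherwise. One $p$-neuron tests either value. ∎

### D.3 Proof of Remark 2

We use the truncation argument of Hansen and Podolskii (2010). Let $K=sL$ and $M=\prod_pB_p^L$. By the Chinese remainder theorem, $|x|=G\bmod M$, where $G=\gamma_1+\dots+\gamma_K$ and each integer $\gamma_\alpha\in[0,M)$ depends on a single digit. Hence

$$\mathbf 1[|x|\ge c]=\sum_{j=0}^{K-1}\big(\mathbf 1[G\ge jM+c]-\mathbf 1[G\ge(j+1)M]\big).$$

For an integer $1\le\theta\le KM$, let $G_i=\lfloor-\theta/2^i\rfloor+\sum_\alpha\lfloor\gamma_\alpha/2^i\rfloor$. Each $G_i$ is an integer affine function of the pattern. We have $0\le G_i-2G_{i+1}\le K+1$, and $G_i=-1$ once $2^i\ge KM$. So $G\ge\theta$ exactly when $G_i\ge0>G_{i+1}$ for some $i\ge0$, and that $i$ is unique.

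For each $i$, this condition allows $O(K^2)$ values of the pair $(G_i,G_{i+1})$. Each value can be tested by a single equality, using a large multiplier to combine the two coordinates. The label is thus a signed sum of $O(K^3\log(KM))$ equality tests, which is $O(\log d)$ for fixed $S$ and $L$. A final $p$-neuron tests whether that sum is 1. ∎

### D.4 Proof of Proposition 4

Let $n_p$ be the number of $p$-neurons, and let $S=\{p:n_p\ge p/2\}$. Every prime in $S$ is at most $2N$, and $|S|=O(\kappa)$ by (1).

Call a neuron *light* if its prime $p$ is outside $S$. Its weights on $x$, taken in $\mathbb Q_p/\mathbb Z_p\subset\mathbb Q/\mathbb Z$, form a character $\chi_i$ of $p$-power order. It fires exactly when $\chi_i(x)=c_i$, where $c_i$ depends only on earlier outputs.

**Removing sparse neurons.** Let $D=(4N^2)^{L|S|}$ and $T_1=(NT_0+1)D$, with $T_0$ from Lemma 5. Start with $F_0=\varnothing$. While some light character has between 1 and $T_1$ support positions outside $F_0$, add those positions to $F_0$. This happens at most once per neuron, so $|F_0|\le NT_1$.

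Call a light neuron *live* if its support is not contained in the final $F_0$. It then has more than $T_1$ support positions outside $F_0$.

**Freezing the primes in $S$.** Modify the network by clamping every live neuron to 0. Start from the region $(F_0,0,\mathbb Z^d)$. Layer by layer, apply Lemma 4 for each prime of $S$ that occurs in the layer. Light neurons that are not live become constant as soon as the earlier layers are.

There are at most $L|S|$ applications, each multiplying the mesh by at most $4N^2$. The $j$th freezes at most $N^2(4N^2)^{j-1}$ positions, and these numbers sum to at most $D$. We obtain a region $\mathcal R$ of mesh $D$, with base point $x^0$ and $|F\setminus F_0|\le D$, on which the clamped network has a constant pattern $h^\star$.

Compute the targets $c_i$ of the live neurons from $h^\star$. If $x'\in\mathcal R$ satisfies $\chi_i(x')\ne c_i$ for every live neuron, induction on the layers shows that the original network also has pattern $h^\star$ at $x'$.

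**Switching off the live neurons.** Each live character has more than $NT_0D$ support positions outside $F$. Using the mesh greedily, choose for each live neuron $T_0$ moves of size at most $D$ on which its character is nonzero, with all chosen moves disjoint. List them as $z_1,\dots,z_n$. Their union $U$ has size at most $NT_0D$.

Given any input $x$, peel $x\setminus(F\cup U)$ and let $z$ be the union of the resulting moves. Apply Lemma 5 to the characters $y\mapsto\chi_i(\sum_jy_jz_j)$ of the live neurons, with targets $c_i-\chi_i(x^0+z)$. It yields a point $x'=x^0+z+\sum_jy_jz_j\in\mathcal R$ with pattern $h^\star$. Its distance from $x$ is at most

$$|F|+|U|+D=N^{O(L\kappa)}=\exp\big(O(L\sqrt{N\log N})\big).$$

This proves 1.

**Majority.** As in D.2, part 1 gives $\exp(CL\sqrt{N\log N})\ge d/2$, after adding a dummy neuron if $N=1$. For fixed $L$, this implies $N=\Omega(\log^2d/\log\log d)$.

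Conversely, by Chebyshev's estimates the primes up to some $X=O(\log d)$ have product greater than $d$. One layer with $p-1$ neurons for each such $p$ determines every residue $|x|\bmod p$, and hence $|x|$. Its size is $O(X^2/\log X)=O(\log^2d/\log\log d)$. Adding $L-1$ constant neurons gives depth exactly $L$. ∎
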